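# Single-source $b$-splittable flow with bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-source flow is *$b$-splittable* if every commodity uses at most $b$ paths. Such flows have been used as approximate solutions to the unsplittable flow problem under the "no-bottleneck" assumption that no demand exceeds any capacity. We ask how much congestion the extra paths can save when this assumption is dropped.

For directed networks that admit a feasible unsplittable flow, and with no budget constraint, we give the exact answer. A $b$-splittable flow of congestion $1+4/b$ can be found in polynomial time, and achieving any smaller constant is NP-hard. More generally, we determine the threshold for every prescribed set of rational demands that contains arbitrarily small numbers. If demands are instead bounded by $\Delta$ times the minimum capacity, the constant 4 becomes 1 for $\Delta=1$ and $4-(4\pi^2+o(1))/\log_2^2\Delta$ as $\Delta\to\infty$.

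If only a feasible $b$-splittable flow is known to exist, every constant below 5 is NP-hard for every $b$. Here we achieve congestion $16/3$ for $b=2$, $6-1/b$ for all $b$, and $5+O(\log b/b)$ for $b\ge16$. The last algorithm also respects any budget met by the feasible flow.

*Keywords:* Approximation algorithms; Computational complexity; Splittable flow; Unsplittable flow

## 1. Introduction

An instance of single-source routing consists of a directed graph $G=(V,E)$ with capacities $u_e>0$, a source $s$, and commodities $i=1,\dots,k$ with sinks $t_i$ and demands $d_i>0$. Sinks may coincide and all data are rational. A flow $f$ meeting all demands has *congestion* $\max_e f_e/u_e$, and it is *feasible* if its congestion is at most 1. In the budgeted version there are also costs $c_e\ge0$, and $\sum_e c_ef_e$ may not exceed a budget $B$. There is no budget below unless we say so. The *no-bottleneck assumption* states that the largest demand $d_{\max}$ is at most the smallest capacity $u_{\min}$.

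A flow is *$b$-splittable* if each commodity uses at most $b$ paths, and *unsplittable* if each uses one. Kolliopoulos [9] regards 2-splittable flows as relaxed solutions to the unsplittable problem. Under the no-bottleneck assumption he obtains congestion 2 within the budget. This viewpoint suggests a family of promise problems, one for each pair of positive integers $a,b$:

> $\mathrm P(a,b)$: given an instance that has a feasible $a$-splittable flow, find a $b$-splittable flow of small congestion.

We call $\mathrm P(a,b)$ *$\alpha$-hard* if it is NP-hard to distinguish instances that keep the promise from instances in which every $b$-splittable flow has congestion above $\alpha$. The problem has *threshold* $\theta$ if congestion $\theta$ is achievable in polynomial time and it is $\alpha$-hard for all $\alpha<\theta$. Our question is how the threshold falls as paths are added, and how it rises as the no-bottleneck assumption is relaxed.

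The unsplittable problem goes back to Kleinberg [8]. Improving on Kolliopoulos and Stein [10], Dinitz et al. [5] obtained congestion 2 under the no-bottleneck assumption and 5 without it. Skutella [14] obtained 3 and $3+2\sqrt2$, respectively, within the budget. Baier et al. [1] introduced $b$-splittable flows and showed that cutting each demand into $b$ equal parts loses at most a factor of 2 in congestion. Together with [5] this gives congestion 10 for $\mathrm P(b,b)$, the best earlier bound we know for $b\ge2$. Salazar and Skutella [12] extended [9] to $b$ paths. Recently Kumar and Swamy [11] showed that an acyclic fractional flow can be made 2-splittable at no extra cost, changing each edge value by at most $d_{\max}$.

On the negative side, the unsplittable congestion cannot be approximated below $(1+\sqrt5)/2$ [14], or below 2 when a budget must be met [6], unless $\mathrm P=\mathrm{NP}$. Shepherd and Vetta [13] showed that bottlenecks make the maximization versions much harder. These results do not address algorithms that may use more paths than the optimum.

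We prove that $\mathrm P(1,b)$ has threshold $1+4/b$. For two paths this is 3, so the congestion bound of [9] cannot survive without its assumption unless $\mathrm P=\mathrm{NP}$. The upper bound comes from equal splitting and the known device of rounding demand classes separately [5,10]. What is new is that this device is optimal for every $b$, and remains so for every set of permitted demands with infimum zero (Theorem 4.2). Theorem 4.4 describes how the threshold climbs from $1+1/b$ towards $1+4/b$ as $d_{\max}/u_{\min}$ grows.

For general $a$ we prove the lower bound $1+4a/b$. We match it asymptotically in $b$, even with a budget (Theorem 2.4). For $\mathrm P(b,b)$ we lower the bound 10 to $6-1/b$, and to $16/3$ for two paths (Theorem 2.3). We do not determine the exact threshold of $\mathrm P(b,b)$ for a fixed $b\ge2$, nor the exact thresholds under a budget.

## 2. The algorithms for $b$-splittable flow

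We use two rounding tools. The first is *flow integrality*: for arbitrary real edge costs, a circulation can be replaced in polynomial time by an integral circulation of no larger cost in which each edge value is rounded up or down. It applies to flows once the sinks are joined back to the source. The second tool needs no assumption on capacities.

**Theorem 2.1** [5]. *Given a fractional single-source flow $f$ meeting all demands, one can find in polynomial time an unsplittable flow that uses only edges with $f_e>0$ and puts at most $f_e+d_{\max}$ units on each edge $e$.*

We begin with $\mathrm P(1,b)$. Suppose the commodities are divided into classes $1,\dots,m$, and we have positive numbers $\lambda_1\le\dots\le\lambda_m$ and $\tau_1,\dots,\tau_m$ such that
$$d\le\tau_j\quad\text{and}\quad\max\{d,u_{\min}\}\ge\lambda_j\qquad\text{for every demand $d$ in class $j$.}\tag{1}$$
The promised flow routes class $j$ on edges of capacity at least $\lambda_j$. Linear programming therefore finds a feasible fractional flow with the same property. Cut every demand into $b$ equal parts and apply Theorem 2.1 to each class. If $j$ is the largest index with $\lambda_j\le u_e$, the flow on $e$ grows by at most $(\tau_1+\dots+\tau_j)/b$. This proves our first lemma.

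**Lemma 2.2.** *Given classes satisfying* (1), *problem $\mathrm P(1,b)$ can be solved in polynomial time with congestion at most*
$$1+\frac1b\max_j\frac{\tau_1+\dots+\tau_j}{\lambda_j}.$$

For $a>1$ the path values of the promised flow are unknown, so we let a linear program distribute each demand over the possible magnitudes. Take a polynomially long range of consecutive powers of two, called *scales*. The smallest scale is at most $\min\{u_{\min},\min_i d_i/(4ab^3)\}$ and the largest is at least $2d_{\max}$. For a scale $\tau$, let $G_\tau$ consist of the edges with $u_e>\tau/2$. Then $G_\tau\subseteq G_{\tau/2}$, and
$$\sum_{\tau:\,e\in G_\tau}\tau<4u_e\qquad\text{for every edge } e.\tag{2}$$

The program has a flow $x^{i\tau}$ from $s$ to $t_i$ in $G_\tau$, of value $m_{i\tau}$, for every commodity and scale. Its constraints are
$$\sum_\tau m_{i\tau}=d_i,\qquad\sum_\tau\frac{m_{i\tau}}{\tau}\le a,\qquad\sum_{i,\tau}x^{i\tau}_e\le u_e.\tag{3}$$
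The promised flow gives a solution: assign each path to the smallest scale that is at least its value.

Let $a=b$. We will cut each commodity into $b$ pieces and give each piece a scale no smaller than its size. Suppose the pieces can be routed fractionally with congestion $\mu$, each in the graph of its scale. Theorem 2.1, applied to each scale, then gives congestion at most $\mu+4$ by (2).

Consider a commodity $i$ with demand $d$. Let $t$ be the power of two with $bt<d\le2bt$, and put $M(z)=\sum_{\tau>z}m_{i\tau}$. For the promised flow and a scale $z$, this is the total value of the commodity's paths of value above $z$. At least one path has value above $t$. We may therefore add to (3) the constraints
$$M(t)\ge d-(b-1)t,\qquad M(t/2)\ge d-(b-1)t/2.$$

Put $p=\lceil d/t\rceil-b$ and $T=d-(b-p)t$. Then $1\le p\le b$ and $(2p-1)t<T\le2pt$. Cut the commodity into $p$ pieces of size $T/p$ and scale $2t$, and $b-p$ pieces of size $t$ and scale $t$. The added constraints give
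$$M(t)\ge T-(p-1)t\ge\frac{p}{2p-1}\,T,\qquad M(t/2)\ge\frac{b+1}{2b}\,d.\tag{4}$$
Multiply the fractional solution by $\mu=2-1/b$. Since $\mu M(t)\ge T$, the flow of scale at least $2t$ can supply the first $p$ pieces. Since $\mu M(t/2)\ge d$, the remaining flow of scale at least $t$ can supply the others.

For $b=2$ the multiplier $\mu=4/3$ suffices. By (4) we still have $\mu M(t/2)\ge d$, and commodities with $p=1$ need no change. If $p=2$, then $3t<d\le4t$, and we add the linear constraint
$$M(2t)\ge(d-t)\,\frac{d-M(t)}{t}.$$
The promised flow satisfies it. Indeed, either $M(t)=d$, or one path has value $d-M(t)\le t$ and the other has value at least $d-t>2t$. After solving the program there are two cases.

*Case 1.* $M(t)\ge3d/4$. Then $\mu M(t)\ge d=T$, and we proceed as before.

*Case 2.* $M(t)<3d/4$. Then $d-M(t)>3t/4$, so $\mu M(2t)\ge d-t$. We use one piece of size $d-t$ and scale $4t$, and one of size $t$ and scale $t$.

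We arrive at the following bounds.

**Theorem 2.3.** *Problem $\mathrm P(b,b)$ can be solved in polynomial time with congestion at most $6-1/b$. For $b=2$ congestion $16/3$ can be achieved.*

We next impose a budget and allow any $a$. As in [9,14], we round to pieces whose sizes differ by powers of two and repair the demands afterwards. Those papers pay for the repair by first cancelling the most expensive flow. Here the path count may force us to give up cheap flow on thin edges, so we instead fix one repair path per commodity in advance.

Let $b\ge16$, $h=\lceil3\log_2b\rceil+3<b$, and $\kappa=a/(b-h)$. Start from a minimum-cost solution of (3). If the promised flow meets the budget, so does this solution.

*Step 1: repair paths.* Let $\delta_i$ be the power of two in $[d_i/b^2,\,2d_i/b^2)$. By (3), at least half of commodity $i$ has scale above $d_i/(2a)$. This flow uses only edges with $u_e>d_i/(4a)$. Remove from it a proportional share of value $\delta_i$. In total at most $4u_e/b^2$ is removed from edge $e$.

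For each power of two $\delta$, apply flow integrality, in units of $\delta$, to the flow removed from the commodities with $\delta_i=\delta$. We obtain paths $R_i$ from $s$ to $t_i$ such that $\sum_i\delta_ic(R_i)$ is at most the removed cost. Only values $\delta<8au_e/b^2$ affect edge $e$. Hence
$$\sum_{i:\,e\in R_i}\delta_i\le\frac{(4+16a)u_e}{b^2}\le\frac{20a\,u_e}{b^2}.\tag{5}$$

*Step 2: carrying remainders.* From now on $x^{i\tau}$ and $m_{i\tau}$ refer to the remaining flow. Put $N_i=\sum_\tau m_{i\tau}/(\kappa\tau)$, so that initially $N_i\le b-h$. Call $\tau$ *high* for $i$ if $\kappa\tau>d_i/b^3$, and *low* otherwise. The smallest scale is low.

Visit the high scales in decreasing order. At scale $\tau$, move a share of $x^{i\tau}$ of value $m_{i\tau}\bmod\kappa\tau$ to scale $\tau/2$. This raises $N_i$ by at most $\min\{1,d_i/(\kappa\tau)\}$, and these increases sum to at most $\lceil3\log_2b\rceil+2$. At the end $N_i\le b-1$, and $m_{i\tau}/(\kappa\tau)$ is an integer at every high scale.

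*Step 3: rounding.* Take disjoint copies of the graphs $G_\tau$ and feed their sources from a supersource. Join each copy of $t_i$ to a new vertex $v_i$, and join $v_i$ to a supersink. In the copy of $G_\tau$, give edge $e$ cost $\kappa\tau c_e$, and give the edge from $t_i$ to $v_i$ cost $-\kappa\tau c(R_i)$. All other edges are free.

The flows $x^{i\tau}/(\kappa\tau)$ define a flow in this network. Round it by flow integrality and decompose it into unit paths, discarding cycles. A unit path through $G_\tau$ and $v_i$ becomes a path of value $\kappa\tau$ for commodity $i$. There are at most $b-1$ such paths for each $i$. Send the rest of $d_i$ along $R_i$.

The amounts at high scales are unchanged by the rounding. The total at low scales lies between 0 and $d_i/b^2\le\delta_i$ both before and after it. Thus $R_i$ receives an amount in $[0,2\delta_i]$.

The final cost is at most the auxiliary cost plus the constant $\sum_id_ic(R_i)$. Before rounding, this sum equals the cost of the remaining flow plus $\sum_i\delta_ic(R_i)$, which is at most $B$. By (2), the rounded paths put at most $(1+4\kappa)u_e$ on edge $e$. Adding twice the bound (5) completes the analysis.

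**Theorem 2.4.** *Let $b\ge16$. Given an instance with a feasible $a$-splittable flow of cost at most $B$, one can find in polynomial time a $b$-splittable flow of cost at most $B$ and congestion at most*
$$1+\frac{4a}{b-\lceil3\log_2b\rceil-3}+\frac{40a}{b^2}=1+\frac{4a}{b}\left(1+O\!\left(\frac{\log b}{b}\right)\right).$$

## 3. The tree of local solutions

For the lower bounds we must force paths of many different sizes onto the same edges. This section builds the combinatorial structure that does so.

Let $\varphi$ be a 3-CNF formula. A *local solution* on a set $S$ of variables is an assignment to $S$ that satisfies every clause whose variables all lie in $S$. Two partial assignments *conflict* if they differ on a common variable. We first show that an unsatisfiable formula produces many conflicts. The use of robustly extendable local solutions follows the approach of Barto and Kozik [2]; the argument below is self-contained.

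Fix integers $q\ge1$ and $r\ge0$, and put $K(q,r)=r+2^{q^2+3q}$. Let $\varphi$ be unsatisfiable and let $U$ be a set of at most $r$ variables. Call $S$ *admissible* if $U\subseteq S$ and $|S|\le K(q,r)$. Let $g$ choose a local solution $g(S)$ on each admissible $S$.

A partial assignment $\rho$ is *$t$-stable* for $g$ if every set $W$ of fewer than $2^t$ variables lies in an admissible $S$ for which $g(S)$ extends $\rho$. Stability is preserved by restricting $\rho$ or decreasing $t$. The empty assignment is $(q^2+3q)$-stable. We need two further facts.

First, a $(t+1)$-stable $\rho$ has a $t$-stable extension to any additional variable $z$. Otherwise let $W_0,W_1$ witness the failure of the two extensions. The set $W_0\cup W_1\cup\{z\}$ has fewer than $2^{t+1}$ elements, so it lies in an admissible $S$ with $g(S)$ extending $\rho$. But then $g(S)$ extends one of the two extensions, a contradiction.

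Second, for a $(t+3)$-stable $\rho$ there is a new variable to which *both* extensions are $t$-stable. For each clause, extend $\rho$ to a $t$-stable assignment covering its variables. This assignment is a restriction of a local solution, so it satisfies the clause. As $\varphi$ is unsatisfiable, two of these assignments conflict on some variable $z$. Restrict them to $z$ and the domain of $\rho$.

Now take $q$ choice functions $g_1,\dots,g_q$. For each $i$, start from the empty assignment and apply the second fact $q-1$ times. This gives $q$ pairwise conflicting assignments that are $q^2$-stable for $g_i$ and together involve fewer than $q$ variables. Let $Y$ be the union of these variable sets over all $i$. By the first fact, each $g_i$ has $q$ distinct 0-stable assignments with domain $Y$. Choose one for each $i$, all different. Each is extended by some $g_i(S_i)$, and we obtain the next lemma.

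**Lemma 3.1.** *Let $\varphi$ be unsatisfiable and $|U|\le r$. Suppose each of $g_1,\dots,g_q$ chooses a local solution on every $S\supseteq U$ with $|S|\le K(q,r)$. Then there are such sets $S_1,\dots,S_q$ for which $g_1(S_1),\dots,g_q(S_q)$ pairwise conflict.*

Fix positive integers $a,L,q$, and let $\varphi$ be arbitrary. We construct a rooted tree of depth at most $L$. The nodes at each positive depth are partitioned into *jobs*, and certain sets of $q$ nodes at depth $L$ are called *groups*. The *ancestors* of a node include the node itself and exclude the root.

Put $q_L=q$ and $q_{j-1}=jq_j$ for $j=L,\dots,1$. For $j=1,\dots,L$ put
$$K_j=K\bigl(q_j,\;q_{j-1}(K_1+\dots+K_{j-1})\bigr).$$
If some set of at most $\max_jK_j$ variables has no local solution, then $\varphi$ is unsatisfiable. In that case output $q$ branches of length $L$, make every non-root node a job, and make the leaves a group. This output trivially satisfies Lemma 3.2 below.

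Otherwise build the tree level by level, labelling the non-root nodes with local solutions. There is one job at depth $j$ for every pair $(S,\pi)$ such that

- $S$ is a set of at most $K_j$ variables, and
- $\pi$ maps each local solution $\rho$ on $S$ to a node at depth $j-1$, all of whose ancestors have labels conflicting with $\rho$.

For each $\rho$, the job contains $a$ new children of $\pi(\rho)$, all labelled $\rho$.

Call a list of nodes at depth $j$ *diverse* if, at each depth $1,\dots,j$, the labels of their ancestors pairwise conflict. The groups are the diverse sets of $q$ nodes at depth $L$. All parameters are constants, so the construction takes polynomial time.

Suppose $\varphi$ has a satisfying assignment, and let $A$ consist of the nodes whose labels agree with it. Then $A$ contains exactly $a$ nodes of every job. No two labels in $A$ conflict, so no node of $A$ is a proper ancestor of another. For the same reason, in any group and for each depth, at most one member has its ancestor at that depth in $A$.

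Suppose instead that $\varphi$ is unsatisfiable, and let $A$ be any set meeting every job. We show by induction on $j$ that there is a diverse list of $q_j$ nodes at depth $j$ with all their ancestors in $A$. For $j=0$, repeat the root $q_0$ times.

Given the list for $j-1$, cut it into $q_j$ blocks of $j$ entries. Let $U$ be the union of the domains of all ancestor labels of the list. Consider a set $S\supseteq U$ with $|S|\le K_j$ and a local solution $\rho$ on $S$. At each of the $j-1$ depths, $\rho$ conflicts with all but at most one of these ancestor labels, since they pairwise conflict and $S$ contains their domains. Hence block $i$ contains a node $\pi_{i,S}(\rho)$ all of whose ancestor labels conflict with $\rho$.

Thus $(S,\pi_{i,S})$ defines a job. Choose a node of this job that lies in $A$, and call its label $g_i(S)$. Lemma 3.1 selects one of these nodes for each block so that their labels pairwise conflict. Their parents lie in different blocks, so they form the required list. We summarize.

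**Lemma 3.2.** *For fixed $a,L,q$ one can construct from $\varphi$, in polynomial time, a tree with jobs and groups such that*

(i) *if $\varphi$ is satisfiable, there is a set $A$ containing exactly $a$ nodes of every job, none a proper ancestor of another, such that at most $L$ members of any group have an ancestor in $A$;*

(ii) *if $\varphi$ is unsatisfiable, every set meeting all jobs contains all ancestors of all members of some group.*

## 4. The lower bounds for $b$-splittable flow

Fix $a,b$ and a real number $\beta>0$, and put $\alpha=1+\beta a/b$. For positive rationals $x,y$, an *$(x,y)$-valve* is a polynomial-time map from formulas $\varphi$ to acyclic instances with a distinguished *outlet* vertex $o\ne s$. No edge enters $s$, and the following hold.

- If $\varphi$ is satisfiable, there are an $a$-splittable flow and an extra path from $s$ to $o$ of value $x$ that together respect the capacities.
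- If $\varphi$ is unsatisfiable, every $b$-splittable flow, together with any extra path from $s$ to $o$ of value $ay/b$, has congestion above $\alpha$.

A valve remains a valve when $x$ is decreased. We *attach* a copy of a valve to a vertex $v$ of a larger network by identifying the sources and adding the edge $(o,v)$. The commodities of the copy can only be routed inside it. So if $\varphi$ is unsatisfiable and the congestion is at most $\alpha$, no path of value at least $ay/b$ uses $(o,v)$.

*If a $(y,y)$-valve exists, then $\mathrm P(a,b)$ is $\alpha$-hard.* To see this, attach $a$ copies to a new sink of demand $ay$, using edges of capacity $\max\{1,y\}$. If $\varphi$ is satisfiable, each copy delivers $y$ units. In any $b$-splittable flow, however, some path to the new sink has value at least $ay/b$.

We now build better valves from given ones. Let $y_1\ge\dots\ge y_L$, $\eta$ and $X$ be positive rationals with $X\ge\max\{\eta,y_2,\dots,y_L\}$ and
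$$\frac ab\,(y_1+\dots+y_L)>\frac ab\,\beta X+\eta.\tag{6}$$
Suppose we have a $(y_j,y_{j-1})$-valve for $2\le j\le L$, and an $(\eta,y_L)$-valve. Put $N=\lfloor X/\eta\rfloor$. Since $N\eta>X-\eta$, we can choose $q>L$, with $q-L$ divisible by $a$, so large that
$$q\,\frac ab\,(y_1+\dots+y_L)+(q-L)N\eta>q\alpha X.\tag{7}$$

Take the tree of Lemma 3.2. We represent it by nested paths, in the manner of the nested intervals of Chuzhoy and Naor [4]. Every non-root node $v$ gets a directed path $Q_v$ with at least one edge.

- The paths of the nodes at depth 1 are vertex-disjoint.
- The paths of the children of $v$ are vertex-disjoint subpaths of $Q_v$ that avoid its ends.
- If $v$ has depth $L$, then $Q_v$ contains one designated edge for each group $\Gamma\ni v$, called a *port* of $\Gamma$. These edges are vertex-disjoint and avoid the ends of $Q_v$.

Complete the network as follows, giving capacity $X$ to every edge outside the valve copies.

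1. Let $J_1,\dots,J_m$ be the jobs at depth 1. Take $s_0=s$ and new vertices $s_1,\dots,s_m$, and let $o=s_m$. For $v\in J_i$, join $s_{i-1}$ to the start of $Q_v$ and the end of $Q_v$ to $s_i$.
2. For each job $J$ at depth $j\ge2$, create a sink of demand $ay_j$. For each $v\in J$, attach a $(y_j,y_{j-1})$-valve to the start of $Q_v$ and join the end of $Q_v$ to this sink.
3. For each group $\Gamma$, create a sink holding $(q-L)N/a$ commodities of demand $a\eta$. For each port of $\Gamma$, attach $N$ copies of the $(\eta,y_L)$-valve to its tail and join its head to this sink.

The network is acyclic and has polynomial size. We claim that it is an $(X,y_1)$-valve.

*Case 1.* $\varphi$ is satisfiable. Take $A$ from Lemma 3.2(i). The paths $Q_v$ with $v\in A$ are disjoint. Route the extra $X$ units through one such path in each job at depth 1. For a job at depth $j\ge2$, send $y_j$ units through the valve and the path of each of its $a$ nodes in $A$.

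Every group still has $q-L$ unused ports. Send $N$ paths of value $\eta$ through each of these, one from each attached valve, and give $a$ of the paths to each commodity of the group. Each valve copy carries at most one extra path, of the permitted value. Hence all capacities can be respected.

*Case 2.* $\varphi$ is unsatisfiable. Suppose a $b$-splittable flow and an extra path of value $ay_1/b$ together have congestion at most $\alpha$. The extra path cannot come through any attached valve. It therefore contains $Q_v$ for some $v$ in every job at depth 1.

The commodity of a job $J$ at depth $j\ge2$ has a path of value at least $ay_j/b$. This path reaches its sink from the end of some $Q_v$ with $v\in J$. The only way into $Q_v$, other than at its start, is through the valve of a deeper node or of a port. All those valves exclude paths of this value. So the path contains all of $Q_v$.

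Apply Lemma 3.2(ii) to the nodes just found. It gives a group $\Gamma$ each of whose ports lies on $L$ different flow paths, of values at least $ay_1/b,\dots,ay_L/b$. The commodities of $\Gamma$ put a further $(q-L)N\eta$ units on its $q$ ports. By (7) some port carries more than $\alpha X$, a contradiction. The claim follows.

**Lemma 4.1.** *Let $y_1\ge\dots\ge y_L$, $\eta$ and $X\ge\max\{\eta,y_2,\dots,y_L\}$ be positive rationals satisfying* (6). *If there are $(y_j,y_{j-1})$-valves for $2\le j\le L$ and an $(\eta,y_L)$-valve, then there is an $(X,y_1)$-valve. It consists of copies of the given valves, edges of capacity $X$, and commodities with demands among $ay_2,\dots,ay_L,a\eta$.*

The left side of (6) involves the same kind of sum as Lemma 2.2. We exploit this by showing that if no $(y,y)$-valve exists, then the best existing valves describe good classes for the algorithm.

A *classification* of a finite nonempty set $F$ of positive numbers is a partition into classes $F_1,\dots,F_m$ with $\max F_j<\min F_{j+1}$. Its *ratio* is
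$$\max_j\frac{\max F_1+\dots+\max F_j}{\min F_j}.$$
Let $\gamma(F)$ be the least ratio of a classification. For an infinite set $D$, let $\gamma(D)$ be the supremum of $\gamma(F)$ over its finite nonempty subsets. Cutting at the powers of two shows that $1\le\gamma(D)\le4$.

An optimal classification can be found in polynomial time. To test a target ratio, compute by dynamic programming, for each initial segment of $F$, the least sum of class maxima among its classifications meeting the target. After scaling $F$ to integers, the optimal ratio has denominator at most $\max F$, so binary search finds it. Lemma 2.2 therefore solves $\mathrm P(1,b)$ with congestion $1+\gamma(D)/b$ whenever all demands lie in $D$.

For the converse, let $D$ be a set of positive rationals with $\inf D=0$, and let $0<\beta<\gamma(D)$. Choose a finite $F\subseteq D$ with $\gamma(F)>\beta$. Consider only valves whose demands lie in $aD=\{ad:d\in D\}$. For any $y$ and all sufficiently small $\eta\in D$, a single edge of capacity $\eta$ is an $(\eta,y)$-valve.

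Suppose there is no $(y,y)$-valve with $y\in F$. Put $y_1=\max F$. Given $y_j$, let $y_{j+1}$ be the largest $x\in F$ for which an $(x,y_j)$-valve exists. If there is none, stop and put $L=j$. The sequence is strictly decreasing.

For $j<L$ let $X_j$ be the smallest element of $F$ above $y_{j+1}$, and let $X_L=\min F$. No $(X_j,y_j)$-valve exists. Lemma 4.1, applied to $y_j,\dots,y_L$ with a sufficiently small $\eta\in D$, therefore forces
$$y_j+\dots+y_L\le\beta X_j,\qquad j=1,\dots,L.$$
The sets $F\cap[X_j,y_j]$ now form a classification of ratio at most $\beta$, a contradiction. Hence a $(y,y)$-valve exists for some $y\in F$, and our main theorem follows.

**Theorem 4.2.** *Let $a,b\ge1$, and let $D$ be a set of positive rationals with $\inf D=0$.*

(i) *With demands restricted to $D$, problem $\mathrm P(1,b)$ has threshold $1+\gamma(D)/b$.*

(ii) *With demands restricted to $aD$, problem $\mathrm P(a,b)$ is $\alpha$-hard for every $\alpha<1+a\gamma(D)/b$.*

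*The hardness statements hold on acyclic graphs.*

For example, let $D$ be the powers of $1/2$, the piece sizes used in [9]. Singleton classes have ratio below 2, and this ratio tends to 2 on long runs of consecutive powers. Any larger class forces ratio at least 2. The threshold for this $D$ is thus $1+2/b$.

To treat unrestricted demands and bounded bottlenecks we need an inequality for sequences. It is of a kind familiar from online bidding [3] and from searching a bounded line [7]. For $n\ge1$ put
$$\omega=\frac{\pi}{n+2},\qquad\beta_n=4\cos^2\omega,\qquad w_j=(2\cos\omega)^j\,\frac{\sin((j+1)\omega)}{\sin\omega}.$$
Then $w_{-1}=0$, $w_0=1$ and $w_j=\beta_n(w_{j-1}-w_{j-2})$. Consequently
$$w_1+\dots+w_j=\beta_nw_{j-1},\qquad1=w_0\le\dots\le w_n=\beta_n^{n/2},\qquad w_{n+1}=0.\tag{8}$$

Suppose positive numbers $z_0,\dots,z_m$ satisfy $z_1+\dots+z_j\le\beta_nz_{j-1}$ for $1\le j\le m$. By induction on $j\le\min\{m,n+1\}$,
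$$\frac{z_j}{z_{j-1}}\le\beta_n-\sum_{i=1}^{j-1}\frac{z_i}{z_{j-1}}\le\beta_n-\sum_{i=1}^{j-1}\frac{w_i}{w_{j-1}}=\frac{w_j}{w_{j-1}}.$$
Since $w_{n+1}=0$, we must have $m\le n$. Multiplying the inequalities gives the following.

**Lemma 4.3.** *If positive numbers $z_0,\dots,z_m$ satisfy $z_1+\dots+z_j\le\beta_nz_{j-1}$ for $1\le j\le m$, then $z_m\le\beta_n^{n/2}z_0$.*

Now let $a=1$ and consider instances with $d_{\max}\le\Delta u_{\min}$. Suppose first that $\Delta\le\beta_n^{n/2}$, and scale so that $u_{\min}=1$. Use the classes $(0,w_1],(w_1,w_2],\dots,(w_{n-1},w_n]$, with $\tau_j=w_j$ and $\lambda_j=w_{j-1}$. Lemma 2.2 and (8) give congestion $1+\beta_n/b$.

Suppose next that $\Delta\ge\beta_n^{n/2+1}$, and let $0<\beta<\beta_n$. This time consider only valves with capacities at least 1 and demands at most $\Delta$. Thin edges are no longer available, but there is a substitute. An edge $(s,o)$ of capacity 1, with a commodity of demand $1-\eta$ at $o$, is an $(\eta,y)$-valve whenever $0<\eta<\min\{1,(y-\beta)/b\}$.

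Choose rationals $r>1$ and $y_1$ with $\beta r\le\beta_n$ and $\beta\beta_n^{n/2}<y_1\le\Delta$. Let $H=\{y_1r^{-i}:i\ge0\}$, and suppose there is no $(y,y)$-valve with $y\in H$. While $y_j>\beta$, let $y_{j+1}$ be the largest $x\in H$ for which an $(x,y_j)$-valve exists. The substitute valve shows that there is such an $x$, and necessarily $y_{j+1}<y_j$. The process therefore ends with $y_L>\beta\ge y_{L+1}$.

For $j\le L$ put $X=\max\{1,ry_{j+1}\}$. There is no $(X,y_j)$-valve, so Lemma 4.1 with small $\eta$ gives $y_j+\dots+y_L\le\beta X$. As $y_j>\beta$, this implies $X>1$, and hence
$$y_j+\dots+y_L\le\beta r\,y_{j+1}\le\beta_n\,y_{j+1}.$$
Lemma 4.3, with $z_i=y_{L+1-i}$, yields $y_1\le\beta_n^{n/2}y_{L+1}\le\beta\beta_n^{n/2}$. This contradicts the choice of $y_1$, so a $(y,y)$-valve exists and we have the second theorem.

**Theorem 4.4.** *Let $b,n\ge1$ and $\beta_n=4\cos^2(\pi/(n+2))$. Restrict $\mathrm P(1,b)$ to instances with $d_{\max}\le\Delta u_{\min}$.*

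(i) *If $\Delta\le\beta_n^{n/2}$, congestion $1+\beta_n/b$ can be achieved in polynomial time.*

(ii) *If $\Delta\ge\beta_n^{n/2+1}$, the problem is $\alpha$-hard for every $\alpha<1+\beta_n/b$.*

For $n=1$ the two parts meet at $\Delta=1$. In general $\beta_n^{n/2}=\Theta(2^n)$ and $\beta_n=4-4\pi^2/n^2+O(n^{-3})$. For large $\Delta$, each part therefore applies with some $n=\log_2\Delta+O(1)$.

It remains to check that $\gamma(D)=4$ when $D$ is the set of all positive rationals. Given $\beta<4$, choose $n$ and a rational $r>1$ with $\beta r\le\beta_n$. Suppose $\{r,r^2,\dots,r^\ell\}$ has a classification of ratio at most $\beta$. Let $z_1,\dots,z_m$ be its class maxima and put $z_0=1$. The minimum of class $j$ is $rz_{j-1}$, so Lemma 4.3 gives $r^\ell\le\beta_n^{n/2}$, which fails for large $\ell$. Together with Theorems 2.3, 2.4, 4.2 and 4.4, this answers the question of the introduction.

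**Corollary 4.5.** *Fix $b\ge1$.*

(i) *Problem $\mathrm P(1,b)$ has threshold $1+4/b$ in general and $1+1/b$ under the no-bottleneck assumption.*

(ii) *If $\mathrm P\ne\mathrm{NP}$, then as $\Delta\to\infty$ the infimum of the congestion bounds achievable in polynomial time for $\mathrm P(1,b)$ with $d_{\max}\le\Delta u_{\min}$ is*
$$1+\frac1b\left(4-\frac{4\pi^2}{\log_2^2\Delta}+O\!\left(\frac1{\log^3\Delta}\right)\right).$$

(iii) *For every $a\ge1$, problem $\mathrm P(a,b)$ is $\alpha$-hard for all $\alpha<1+4a/b$. In particular $\mathrm P(b,b)$ is $\alpha$-hard for all $\alpha<5$. It can be solved in polynomial time with congestion $6-1/b$, with congestion $16/3$ if $b=2$, and with congestion $5+O(\log b/b)$ if $b\ge16$.*

## References

[1] G. Baier, E. Köhler, M. Skutella, The $k$-splittable flow problem, Algorithmica 42 (2005) 231–248.

[2] L. Barto, M. Kozik, Combinatorial gap theorem and reductions between promise CSPs, in: Proc. ACM-SIAM Symp. on Discrete Algorithms, 2022; arXiv:2107.09423.

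[3] M. Chrobak, C. Kenyon, J. Noga, N.E. Young, Incremental medians via online bidding, Algorithmica 50 (2008) 455–478.

[4] J. Chuzhoy, J. Naor, New hardness results for congestion minimization and machine scheduling, J. ACM 53 (2006) 707–721.

[5] Y. Dinitz, N. Garg, M.X. Goemans, On the single-source unsplittable flow problem, Combinatorica 19 (1999) 17–41.

[6] T. Erlebach, A. Hall, NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow, in: Proc. 13th ACM-SIAM Symp. on Discrete Algorithms, 2002.

[7] C. Hipke, C. Icking, R. Klein, E. Langetepe, How to find a point on a line within a fixed distance, Discrete Appl. Math. 93 (1999) 67–73.

[8] J.M. Kleinberg, Single-source unsplittable flow, in: Proc. 37th IEEE Symp. on Foundations of Computer Science, 1996, pp. 68–77.

[9] S.G. Kolliopoulos, Minimum-cost single-source 2-splittable flow, Inform. Process. Lett. 94 (2005) 15–18.

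[10] S.G. Kolliopoulos, C. Stein, Approximation algorithms for single-source unsplittable flow, SIAM J. Comput. 31 (2002) 919–946.

[11] N. Kumar, C. Swamy, Single-source minimum-cost unsplittable flow in general directed graphs, arXiv:2612.31717, 2026.

[12] F. Salazar, M. Skutella, Single-source $k$-splittable min-cost flows, Oper. Res. Lett. 37 (2009) 71–74.

[13] F.B. Shepherd, A. Vetta, The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems, Theory Comput. 13 (20) (2017) 1–25.

[14] M. Skutella, Approximating the single source unsplittable min-cost flow problem, Math. Programming B 91 (2002) 493–514.
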